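# A Short Proof of the Controllability Criterion for Kronecker Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the necessary and sufficient condition of Hao, Wang, Duan and Chen for the controllability of a linear time-invariant network with state matrix $A_1\otimes A_2$ and input matrix $B_1\otimes B_2$. The factor networks may be directed and weighted, and their matrices may be singular and non-diagonalizable. The condition rests on an explicit basis of each complex left eigenspace of $A_1\otimes A_2$. Here, the eigenvector equation is written as one first-order recurrence, whose solution yields these eigenvectors, their independence and their completeness at once. No earlier result on the Jordan structure or the geometric multiplicities of a Kronecker product is needed.

## 1 Introduction

Whether a linear system can be steered between arbitrary states is decided by its left eigenvectors, according to the PBH test [9]. For a large network assembled from small ones, it is therefore natural to express these eigenvectors through the data of the factors.

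Graph products offer a setting in which this is possible. Cartesian product networks were treated in [4]. For Kronecker product networks, which serve as models of large real networks [12], a sufficient controllability condition was obtained in [3] under a diagonalizability assumption. The eigenvectors of a Kronecker product of defective matrices were counted in [13]. The general case was then settled by Hao, Wang, Duan and Chen [8], who listed all the left eigenvectors of the composite network and deduced a necessary and sufficient condition. A structural version of the problem was considered in [5].

The work in [8] lies in establishing the list of eigenvectors. Candidate vectors are first written down for two Jordan blocks. They are checked in four cases, the main one by an induction involving binomial sums. The count from [13] is then invoked to show that none is missing, and the result is carried over to general matrices by a similarity transformation.

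Related computations appear in algebra, where the aim is the whole Jordan form of a product of Jordan blocks. In [10], the product is modeled on a quotient of a polynomial ring in two variables. In [7, Section 2], the nonsingular case is reduced to the unipotent one, and a change of basis turns the product into a Kronecker sum. Kernel vectors are then exhibited, and a separate leading-term argument proves their completeness; see also [1, Lemmas 1 and 2]. The eigenvector equation is also an instance of the matrix equations solved in [11] by means of canonical forms of matrix pencils.

This paper gives a simpler proof of Theorems 1–3 of [8], with no additional hypothesis on the factors. The statements belong to [8], apart from a misprinted exponent and the use of complex scalars (Remark 1). The simplification has three aspects. First, the eigenvector equation is solved by equivalences, so no counting theorem or separate completeness argument is required. Second, the eigenvectors need not be guessed and verified, since they arise from the powers of a single nilpotent map. Third, all four cases are read from the same recurrence, written directly in the Jordan chains of the factors.

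Section 2 collects the notation and the one control-theoretic lemma used. Section 3 describes the model. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

Eigenvectors are complex row vectors, and linear maps act on them from the right. All spans are taken over $\mathbb C$. The $i$th unit row vector is $e_i$, and $\oplus$ denotes a direct sum of subspaces.

The Kronecker product satisfies $(P\otimes Q)(P'\otimes Q')=PP'\otimes QQ'$. In particular, a Kronecker product of invertible matrices is invertible. Hence the products of the vectors of a basis of $\mathbb C^{1\times N}$ with those of a basis of $\mathbb C^{1\times n}$ form a basis of $\mathbb C^{1\times Nn}$.

### 2.2 Kronecker Product Network

Let $\mathcal G_1$ and $\mathcal G_2$ be weighted digraphs with adjacency matrices $A_1\in\mathbb R^{N\times N}$ and $A_2\in\mathbb R^{n\times n}$. Their Kronecker product $\mathcal G_1\times\mathcal G_2$ is the weighted digraph on $Nn$ nodes with adjacency matrix $A_1\otimes A_2$.

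### 2.3 Useful Lemmas and Definitions

**Lemma 1** (PBH test [9]). *A pair $(A,B)$ of real matrices is controllable if and only if $\eta B\neq0$ for every complex left eigenvector $\eta$ of $A$.*

**Definition 1.** Nonzero row vectors $v^1,\dots,v^p$ form a *left Jordan chain* of a square matrix $M$ for the eigenvalue $\lambda$ if
$$v^aM=\lambda v^a+v^{a-1},\qquad a=1,\dots,p,$$
with the convention $v^a=0$ for $a\le0$. A basis that is a disjoint union of such chains is a *left Jordan basis*. By the Jordan form theorem, every complex square matrix has one.

## 3 Model Formulation

Let the factor networks have arbitrary input matrices $B_1\in\mathbb R^{N\times d_1}$ and $B_2\in\mathbb R^{n\times d_2}$. The composite network on $\mathcal G_1\times\mathcal G_2$, with state $X$ and input $U$, is
$$\dot X=AX+BU,\qquad A=A_1\otimes A_2,\qquad B=B_1\otimes B_2. \tag{1}$$

Fix any left Jordan basis of $A_1$, with chains $v_i^1,\dots,v_i^{p_i}$ for the eigenvalues $\lambda_i$, $i=1,\dots,s$. Likewise, fix one of $A_2$, with chains $w_j^1,\dots,w_j^{q_j}$ for the eigenvalues $\mu_j$, $j=1,\dots,t$. An eigenvalue is listed once for each of its chains, so repetitions are allowed. Chains of length one are also allowed.

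## 4 Main Results

The left eigenspaces of $A$ are determined first. The controllability condition then follows from Lemma 1.

### 4.1 Left eigenvectors of the composite network

**Theorem 1** ([8, Theorems 1 and 2]). *Let $A_1$ and $A_2$ be real or complex square matrices, with left Jordan bases as in Section 3. For each pair $(i,j)$, define $\eta_{ij}^1,\dots,\eta_{ij}^{\theta_{ij}}$ as follows.*

- **(a)** *If $\lambda_i\mu_j\ne0$, then $\theta_{ij}=\min\{p_i,q_j\}$ and*
$$\eta_{ij}^k=v_i^k\otimes w_j^1+\sum_{m=2}^{k}v_i^{k-m+1}\otimes\left[\frac{(-1)^{m-1}}{\lambda_i^{m-1}}\sum_{l=0}^{m-2}\binom{m-2}{l}\mu_j^{m-l-1}w_j^{m-l}\right].$$
- **(b)** *If $\lambda_i=0$ and $\mu_j\ne0$, then $\theta_{ij}=q_j$ and $\eta_{ij}^k=v_i^1\otimes w_j^k$.*
- **(c)** *If $\lambda_i\neq0$ and $\mu_j=0$, then $\theta_{ij}=p_i$ and $\eta_{ij}^k=v_i^k\otimes w_j^1$.*
- **(d)** *If $\lambda_i=\mu_j=0$, then $\theta_{ij}=p_i+q_j-1$ and the vectors are $v_i^1\otimes w_j^1,\dots,v_i^1\otimes w_j^{q_j},\ v_i^2\otimes w_j^1,\dots,v_i^{p_i}\otimes w_j^1$.*

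*Then, for every $\sigma\in\mathbb C$, the vectors $\eta_{ij}^k$ with $\lambda_i\mu_j=\sigma$ form a basis of $\{\eta:\eta A=\sigma\eta\}$, where $A=A_1\otimes A_2$. In particular, the eigenvalues of $A$ are exactly the products $\lambda_i\mu_j$.*

**Proof:** The space $\mathbb C^{1\times Nn}$ is the direct sum of the subspaces
$$E_{ij}=\operatorname{span}\{v_i^a\otimes w_j^b:1\le a\le p_i,\ 1\le b\le q_j\}.$$
Fix one of them and drop the indices $i,j$. Let $D$ be the restriction of $A_1-\lambda I$ to $S=\operatorname{span}\{v^1,\dots,v^p\}$, so that $v^aD=v^{a-1}$.

Each $\eta\in E$ can be written uniquely as $\eta=\sum_{b=1}^q u_b\otimes w^b$ with $u_b\in S$. Put $u_{q+1}=0$. Since $(u_b\otimes w^b)A=u_b(\lambda I+D)\otimes(\mu w^b+w^{b-1})$, one has
$$\eta(A-\lambda\mu I)=\sum_{b=1}^q\big[\mu u_bD+u_{b+1}(\lambda I+D)\big]\otimes w^b. \tag{2}$$

By (2), $A-\lambda\mu I$ sends $v^a\otimes w^b$ to a combination of basis vectors of $E$ with smaller $a+b$. Thus $E$ is invariant under $A$, and $\lambda\mu$ is the only eigenvalue of $A$ on $E$. It therefore suffices to show that the listed vectors form a basis of the solutions of $\eta A=\lambda\mu\eta$ in $E$. By (2), this equation is equivalent to
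$$\mu u_bD+u_{b+1}(\lambda I+D)=0,\qquad b=1,\dots,q. \tag{3}$$

*Case 1: $\lambda=0$.* Now (3) reads $\mu u_bD=-u_{b+1}D$. If $\mu\ne0$, taking $b=q,\dots,1$ shows that it is equivalent to $u_bD=0$ for all $b$. If $\mu=0$, it says that $u_bD=0$ for $b\geq2$, with $u_1$ free. The kernel of $D$ is spanned by $v^1$, so the solutions have the bases (b) and (d), respectively.

*Case 2: $\lambda\ne0$.* Now $\lambda I+D$ is invertible, and (3) reads
$$u_{b+1}=u_bT,\qquad\text{where}\quad T=-\mu D(\lambda I+D)^{-1}.$$
Its solutions are $u_b=u_1T^{b-1}$, subject only to the end condition $u_1T^q=0$. As $D$ commutes with $\lambda I+D$, that condition is $\mu^qu_1D^q=0$. This means $u_1\in\operatorname{span}\{v^1,\dots,v^\theta\}$, with $\theta=\min\{p,q\}$ if $\mu\neq0$ and $\theta=p$ if $\mu=0$. Hence the choices $u_1=v^k$ give the basis of solutions
$$\sum_{b=1}^q\big(v^kT^{b-1}\big)\otimes w^b,\qquad k=1,\dots,\theta. \tag{4}$$

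If $\mu=0$, then $T=0$ and (4) is (c). If $\mu\ne0$, the binomial series, which terminates because $D$ is nilpotent, gives for $b\ge2$
$$T^{b-1}=\Big(-\frac{\mu D}{\lambda}\Big)^{b-1}\Big(I+\frac D\lambda\Big)^{-(b-1)}=\mu^{b-1}\sum_{l\ge0}\binom{b+l-2}{l}\Big(-\frac D\lambda\Big)^{b+l-1}.$$
Insert this in (4) and put $m=b+l$. Since $v^kD^{m-1}=v^{k-m+1}$ and $k\le q$, the surviving terms with $b\geq 2$ are exactly those with $2\le m\le k$ and $0\le l\le m-2$. Together with the term $v^k\otimes w^1$ for $b=1$, they give (a). $\blacksquare$

Theorem 1 of [8] is the special case of two upper triangular Jordan blocks, for which $v^a=e_{p-a+1}$ and $w^b=e_{q-b+1}$.

**Remark 1.** Two details differ from the arXiv text of [8].

First, the last term of the formula in its Theorem 2 has the denominator $\lambda_i^{k+1}$. The correct denominator is $\lambda_i^{k-1}$, as in (a) and in Theorem 1 of [8].

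Second, spans are defined there with real coefficients. For real eigenvalues and real chains, this makes no difference to Theorem 2 below. In general, complex coefficients are necessary. To see this, take
$$A_1=A_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B_1=B_2=e_1^T,$$
with the eigenvectors $v_\pm=[1,\ \mp\mathrm i]$ and $w_\pm=(1\pm\mathrm i)v_\pm$. For each eigenvalue $\pm1$ of $A$, the matrix $B$ maps the two basis eigenvectors to $1+\mathrm i$ and $1-\mathrm i$. No nontrivial real combination of these numbers vanishes, but a complex one does, so the network is uncontrollable.

**Remark 2.** Solving a triangular matrix equation one column at a time is a classical device; see [2], and [6, Chapter VIII] for the solution of $AX=XB$ in Jordan coordinates. The mirror image of (3), with the factors exchanged, occurs in [8] as a test that the proposed vectors must pass. A fractional-linear substitution similar to $T$ is used in [10]. The saving here comes from solving the recurrence forward, along the chain of the second factor. The end condition then gives the number of eigenvectors, and the initial values $v^k$ give precisely the vectors of [8].

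### 4.2 Controllability of the composite network

Write $U_{ij}=\operatorname{span}\{\eta_{ij}^1,\dots,\eta_{ij}^{\theta_{ij}}\}$ for the complex span of the vectors in Theorem 1.

**Theorem 2** ([8, Theorem 3]). *The network (1) is controllable if and only if both of the following hold:*

1. *For every pair $(i,j)$, each nonzero $\eta\in U_{ij}$ satisfies $\eta(B_1\otimes B_2)\ne0$.*
2. *Whenever $r>1$ distinct pairs $(i_1,j_1),\dots,(i_r,j_r)$ have $\lambda_{i_1}\mu_{j_1}=\dots=\lambda_{i_r}\mu_{j_r}$, each nonzero $\eta\in\bigoplus_{k=1}^rU_{i_kj_k}$ satisfies $\eta(B_1\otimes B_2)\neq0$.*

**Proof:** By Theorem 1, the left eigenspace of $A$ for an eigenvalue $\sigma$ is $\bigoplus_{\lambda_i\mu_j=\sigma}U_{ij}$. Hence every vector tested in conditions 1 and 2 is a left eigenvector of $A$. Conversely, every left eigenvector is tested: in condition 1 if this sum has one term, and in condition 2 otherwise. The claim follows from Lemma 1. $\blacksquare$

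In computations, the compact form (4) can replace the expanded formula (a), as the next example shows.

**Example 1.** Let the factors be directed paths with self-loops:
$$A_1=\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad A_2=\begin{bmatrix}2&1&0\\0&2&1\\0&0&2\end{bmatrix}.$$
Here $\lambda=1$, $\mu=2$ and $v^a=w^a=e_{4-a}$ for $a=1,2,3$. Thus $T=-2D+2D^2$ and $T^2=4D^2$, and (4) gives
$$\begin{aligned}
\eta^1&=v^1\otimes w^1,\\
\eta^2&=v^2\otimes w^1-2v^1\otimes w^2,\\
\eta^3&=v^3\otimes w^1+(2v^1-2v^2)\otimes w^2+4v^1\otimes w^3.
\end{aligned}$$

If $B_1=B_2=e_3^T$, both factors are controllable. However, $\eta^2B=0$, so the composite network is not.

If $B_1=B_2=[e_3^T,\ e_2^T]$, the vectors $\eta^kB$ are $[1,0,0,0]$, $[0,-2,1,0]$ and $[0,2,0,-2]$. They are linearly independent, so the composite network is controllable by Theorem 2.

## 5 Conclusions

The controllability criterion of [8] for the Kronecker product of two arbitrary weighted directed networks has been reproved, together with its explicit eigenvector formulas. Beyond elementary linear algebra, the proof uses only the existence of Jordan bases for the factors, the binomial series and the PBH test. The inductive verification of the eigenvectors and the imported count of their number have both been replaced by the solution of the single recurrence (3).
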